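# The ODE Method for Stochastic Approximation with Moving Ergodic Classes, and the Sharp Hölder Exponent for Doeblin Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat constant step size stochastic approximation (SA) in $R^r$ with state-dependent Markov noise, under the tightness, uniform integrability, and weak continuity conditions of Kushner and Vázquez-Abad. Their ordinary differential equation (ODE) limit requires the fixed-parameter chain to have an unambiguous stationary mean drift. Otherwise, they get a differential inclusion. We give conditions under which the limit still solves an ODE when there are several ergodic classes which have different drifts and move with the parameter. One class is drawn at random, and the limit follows the ODE of that class. On a general state space, we assume that certain Liapunov functions are smooth in the parameter, and the result contains the convergence theorem of Kushner and Vázquez-Abad. For Doeblin chains with a locally constant number of classes, only the smoothness of the one-step transition function in total variation needs to be checked. Lipschitz continuity suffices, and no weaker concave modulus does. If the observations have bounded $p$th moments, $p>1$, then Hölder exponent $\alpha$ suffices for all such systems if and only if $\alpha>\max\{r/(r+1),\,p/(2p-1)\}$. For these systems we also find the exact worst-case exponent of the time for which a class is retained.

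**Key words.** stochastic approximation, ODE method, weak convergence, nonunique invariant measure, state-dependent noise

**AMS subject classifications.** 62L20, 60J05, 60F17, 34C29

## 1. Introduction

An SA algorithm that tunes a running system has the form $\theta_{n+1}=\theta_n+\epsilon Y_n$. The state $\xi_n$ of the system moves according to a transition function $P(\xi,\cdot|\theta_n)$, and the observation $Y_n$ has conditional mean close to $G(\theta_n,\xi_n)$. The main theorem of Kushner and Vázquez-Abad [13, Thm. 3.1], which builds on [12], says that the weak limits of the interpolated iterates solve $\dot\theta=g(\theta)$. Here $g(\theta)$ is the stationary mean of $G(\theta,\cdot)$ when the parameter is held at $\theta$. That mean must not depend on the invariant measure. Methods based on the Poisson equation [2, 5] also work with a single mean field. When the set $V(\theta)$ of invariant probability measures gives several means, the general result is

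$$\dot\theta\in\Big\{\int G(\theta,\xi)\,\nu(d\xi):\ \nu\in V(\theta)\Big\};\tag{1.1}$$

see [13, Thm. 3.3] and [3, 14, 16]. This inclusion lets the path mix the ergodic classes in arbitrary, time-varying proportions, so it is often far from determining the limit.

More is known when the classes are fixed sets. The closest work is that of Goddard, Ottobre, Painter, and Souttar [8]. For a finite chain whose classes do not depend on the slow variable, they prove that the limit solves the ODE of one class, chosen according to the absorption probabilities. Slow jumps among the pieces of a fixed partition are treated in [9]. Freidlin and Koralov [7] consider a scalar slow variable and a finite chain that splits into classes at one point. Borkar [4] argues that an SA with nonergodic noise follows one ergodic class, and he notes the complication that the iterates change the ergodic decomposition. If the parameter follows a prescribed smooth curve, then moving spaces of stationary states are covered by adiabatic theorems such as those of [1]. There is no feedback from the noise to the parameter in that setting.

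A small example shows the difficulty. Suppose that state 1 leads to state 2 only if $\theta>0$, and state 2 leads to state 3 only if $\theta<0$. No fixed parameter permits a passage from 1 to 3. Yet the algorithm can make that passage when $\theta_n$ crosses zero. Thus a class of the fixed-parameter chain need not be closed for the actual process, and [13, Thm. 3.1] cannot be applied one class at a time. We need to show that the leakage is $o(\epsilon)$ per step.

Section 2 states the conditions that we keep from [13]. Theorem 3.1 replaces the uniqueness condition by the existence of smooth superharmonic functions that separate the classes. It needs no mixing rate, and the zero function gives back the convergence assertion of [13, Thm. 3.1].

Section 4 concerns Doeblin chains with a locally constant number of classes. Let the transition function be $\alpha$-Hölder in $\theta$ in total variation, and let the observations have bounded $p$th moments. We show that the leakage per step is at most of order $\epsilon^\kappa$, up to logarithmic factors, where

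$$\kappa=\min\Big\{\frac{\alpha r}{r-\alpha},\ \frac{2\alpha p}{\alpha+p}\Big\}.\tag{1.2}$$

The limit follows a single class when $\kappa>1$, that is, when

$$\alpha>\alpha^*=\max\Big\{\frac r{r+1},\ \frac p{2p-1}\Big\}.\tag{1.3}$$

For $\alpha=1$, uniform integrability is enough. The dimension appears because the step and the next noise value can be dependent. The step can then select, from an $r$-dimensional ball, a parameter for which that noise value lies outside its class.

Section 5 shows that (1.2) and (1.3) cannot be improved, even for chains which reach equilibrium in one step. Sharpness refers to the whole family of systems, and the examples use a sequence of step sizes. Section 4 makes no assertion at parameter values where the number of classes changes. Theorem 3.1 can sometimes be used there, as §3.2 illustrates.

Several of the tools are standard: occupation measures [11, 13], perturbation of spectral projections [10], covering numbers, and comparison with a chain frozen a short time in the past (see, e.g., [15]). The main new estimate is (4.8).

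## 2. Some background on the algorithm and its limits

**Notation.** The noise takes values in a complete separable metric space $S$. We use $\|\cdot\|$ for the total variation norm, so mutually singular probabilities are at distance 2. For a kernel $Q$, $\|Q\|=\sup_\xi\|Q(\xi,\cdot)\|$ is its operator norm on the bounded Borel functions. Write $P_\theta=P(\cdot,\cdot|\theta)$ and $\nu(f)=\int f\,d\nu$.

**The algorithm.** For $\epsilon$ in a set of positive numbers accumulating at zero, let

$$\theta^\epsilon_{n+1}=\theta^\epsilon_n+\epsilon Y^\epsilon_n,\qquad \theta_n^\epsilon\in R^r.\tag{2.1}$$

Let $\mathcal F_n$ be generated by $\{\theta_i^\epsilon,\xi_i^\epsilon,\ i\le n\}$, with conditional expectation $E_n$. The superscript on the iterates will usually be dropped. Assume that

$$\{Y_n^\epsilon;\ n,\epsilon\}\text{ is uniformly integrable and }\{(\theta_n^\epsilon,\xi_n^\epsilon);\ n,\epsilon\}\text{ is tight},\tag{2.2}$$

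$$P\{\xi_{n+1}\in\cdot\,|\mathcal F_n\}=P_n^\epsilon(\xi_n,\cdot|\theta_n).\tag{2.3}$$

Let $P(\xi,\cdot|\theta)$ be weakly continuous in $(\theta,\xi)$ and let $G$ be continuous. Suppose that, as $n\to\infty$ and $\epsilon\to0$,

$$P_n^\epsilon(\xi,\cdot|\theta)\Rightarrow P(\xi,\cdot|\theta)\text{ uniformly on compact }(\theta,\xi)\text{ sets},\tag{2.4}$$

$$E_nY_n-G(\theta_n,\xi_n)\to0\text{ in probability}.\tag{2.5}$$

These are conditions (3.2)–(3.7) and (3.9) of [13], with the double limit in (3.9) read as a joint limit, as it is used there. Conditions (3.8), (3.10), and (3.11) of [13] are not assumed.

**Limits.** Let $q_\epsilon$ be integers with either $q_\epsilon\equiv0$ or $\epsilon q_\epsilon\to\infty$. Time ranges over $[0,\infty)$ in the first case and over $(-\infty,\infty)$ in the second. Set
$$n(t)=(q_\epsilon+\lfloor t/\epsilon\rfloor)^+,\qquad \theta^\epsilon(t)=\theta_{n(t)},\qquad \xi^\epsilon(t)=\xi_{n(t)}.$$
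A *limit* is a weak limit, along a sequence $\epsilon\to0$, of the triple $(\theta^\epsilon(\cdot),\ dt\,\delta_{\xi^\epsilon(t)}(d\xi),\ \xi^\epsilon(0))$. The measures have the topology of weak convergence on bounded time intervals. We denote a limit by $(\theta(\cdot),\ dt\,\nu_t(d\xi),\ \xi(0))$.

The next lemma is a form of [13, Thm. 3.3]. A proof is in the appendix.

**LEMMA 2.1.** *Assume (2.2)–(2.5). Every sequence $\epsilon\to0$ has a subsequence with a limit. For any limit, with probability one (w.p.1), $\theta(\cdot)$ is locally absolutely continuous and, for almost all $t$,*

$$\nu_t\in V(\theta(t)),\qquad \dot\theta(t)=\int G(\theta(t),\xi)\,\nu_t(d\xi),\tag{2.6}$$

*the integral converging absolutely. Under the Skorohod representation, w.p.1, for all $s<t$ and all bounded continuous $f$,*

$$\int_s^tf(\theta^\epsilon(t'),\xi^\epsilon(t'))\,dt'\to\int_s^t\nu_{t'}\big(f(\theta(t'),\cdot)\big)\,dt'.\tag{2.7}$$

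*Let $f_\epsilon:R^r\times S\to[0,1]$ be measurable, and let $f^*(\theta,\xi)$ be the upper limit of $f_\epsilon(\theta',\xi')$ as $(\epsilon,\theta',\xi')\to(0,\theta,\xi)$. If $\nu(f^*(\theta,\cdot))=0$ for all $\theta$ and all $\nu\in V(\theta)$, then*

$$\epsilon\sum_{n=n(s)}^{n(t)}Ef_\epsilon(\theta_n,\xi_n)\to0.\tag{2.8}$$

## 3. The basic convergence theorem

### 3.1. General state spaces

Let $D\subset R^r$ be open. Let $u:D\times S\to[0,1]$ be continuous, and Lipschitz in $\theta$ on each compact subset of $D$, uniformly in $\xi$. Suppose that

$$u(\theta,\cdot)\in\{0,1\}\quad\nu\text{-a.e., for each }\theta\in D\text{ and }\nu\in V(\theta),\tag{3.1}$$

$$\int u(\theta,\zeta)P_n^\epsilon(\xi,d\zeta|\theta)\le u(\theta,\xi)+o(\epsilon),\tag{3.2}$$

where $o(\epsilon)$ is uniform in $n$, $\xi$, and $\theta$ in compact subsets of $D$. Suppose also that either

$$\nabla_\theta u\text{ exists and is continuous on }D\times S,\tag{3.3a}$$

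or else $P_n^\epsilon=P$, $P(\xi,\cdot|\theta)$ is continuous in $(\theta,\xi)$ in total variation, and

$$\lim_{\theta'\to\theta}\nu\{\xi:\ u(\theta,\xi)=0<u(\theta',\xi)\}=0\quad\text{for }\theta\in D,\ \nu\in V(\theta).\tag{3.3b}$$

We call such a function a *barrier* on $D$.

For the second part of the theorem, let $u_1,\dots,u_k$ be barriers on $D$ and set $Z_i(\theta)=\{\xi:u_i(\theta,\xi)=0\}$. Assume that, for $\theta\in D$,

$$\text{the }Z_i(\theta)\text{ are disjoint and their union carries each }\nu\in V(\theta).\tag{3.4}$$

Assume also that there are functions $g_i$ such that, whenever the integral converges absolutely,

$$\nu(G(\theta,\cdot))=g_i(\theta)\quad\text{for each }\nu\in V(\theta)\text{ carried by }Z_i(\theta).\tag{3.5}$$

**THEOREM 3.1.** *Assume (2.2)–(2.5), and consider any limit.*

(i) *Let $u$ be a barrier on $D$ and set $z(t)=\nu_t(u(\theta(t),\cdot))$. W.p.1, on each time interval where $\theta(\cdot)\in D$, $z(\cdot)$ equals almost everywhere a nonincreasing function with values in $\{0,1\}$. For this version, on $\{\theta(0)\in D\}$,*
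$$P\{z(0+)=1\,|\,\theta(0),\xi(0)\}\le u(\theta(0),\xi(0)).$$

(ii) *Assume (3.4) and (3.5). W.p.1, each such interval has a single index $\iota$ for which, almost everywhere on the interval, $\nu_t$ is carried by $Z_\iota(\theta(t))$ and*

$$\dot\theta=g_\iota(\theta).\tag{3.6}$$

*If $\sum_i(1-u_i)=1$, then on $\{\theta(0)\in D\}$ the index at time zero satisfies*

$$P\{\iota=i\,|\,\theta(0),\xi(0)\}=1-u_i(\theta(0),\xi(0)).\tag{3.7}$$

*Remark.* The choice $D=R^r$, $k=1$, $u_1=0$ gives the convergence to solutions of the ODE in [13, Thm. 3.1]. Indeed, (3.5) is trivial if the invariant measure is unique. Under the alternative condition [13, (3.11b)], the averages $N^{-1}\sum_{n<N}P_\theta^nG(\theta,\cdot)$ converge pointwise to $g(\theta)$. For $\nu$ as in (3.5), they are uniformly $\nu$-integrable and have integral $\nu(G(\theta,\cdot))$. So (3.5) holds in that case too.

*Remark.* With $P_n^\epsilon=P$ and finitely many classes, the natural choice for $1-u_i$ is the probability of absorption in class $i$. The limit (3.3b) then holds if the ergodic measures are continuous in $\theta$ in total variation.

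Suppose that (3.7) applies with $D=R^r$ and $q_\epsilon=0$. If the initial data converge in law and each ODE (3.6) has unique solutions, then the law of the limit is determined, and the whole family $\theta^\epsilon(\cdot)$ converges. If instead $D=R^r$ and $\epsilon q_\epsilon\to\infty$, the limit is a trajectory on $(-\infty,\infty)$ of one of the $k$ ODEs.

The following lemma will be used here and in §4.

**LEMMA 3.2.** *Assume (2.2)–(2.5). Let $v:D\times S\to[0,1]$ be continuous and satisfy (3.1). For compact $K\subset D$ and $s<t$, define*
$$\sigma=\min\{n\ge n(s):\theta_n\notin K\},\qquad X_n=v(\theta_n,\xi_n)I_{\{n<\sigma\}}.$$
*Suppose that, for all such $K,s,t$,*

$$\Delta^\epsilon=\sum_{n=n(s)}^{n(t)-1}E\,[E_nX_{n+1}-X_n]^+\to0.\tag{3.8}$$

*Then the conclusions of Theorem 3.1(i) hold with $v$ in place of $u$.*

*Proof.* Write $X(t')=X_{n(t')}$. If $s\le t_1\le t_2\le t$ and $\psi\in[0,1]$ is $\mathcal F_{n(t_1)}$-measurable, then

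$$E\psi X(t_2)\le E\psi X(t_1)+\Delta^\epsilon.\tag{3.9}$$

Take $\psi=1-X(t_1)$ and integrate. By (2.8) with $f_\epsilon=I_K\,v(1-v)$,
$$E\iint_{s<t_1<t_2<t}(1-X(t_1))X(t_2)\,dt_1dt_2\to0.$$

Use the Skorohod representation, and let $\Omega_K$ be the event that $\theta([s,t])$ lies in the interior of $K$. On $\Omega_K$ we have $\sigma>n(t)$ for small $\epsilon$, and $X(\cdot)\to z(\cdot)$ weakly in $L^2[s,t]$ by (2.7). The indefinite integrals converge uniformly, so the double integral converges also. By Fatou's lemma, w.p.1 on $\Omega_K$,
$$(1-z(t_1))z(t_2)=0\quad\text{for almost all }t_1<t_2.$$
Let $t_0$ be the essential infimum of the times in $[s,t]$ where $z<1$. Then $z=1$ almost everywhere before $t_0$, and $z=0$ almost everywhere after it. Countably many choices of $K,s,t$ give the first assertion.

Next take $s=t_1=0$ and $\psi=\psi(\theta^\epsilon(0),\xi^\epsilon(0))$, where $\psi(\cdot)$ is continuous, has values in $[0,1]$, and vanishes for $\theta\notin K$. Average (3.9) over $t_2\in[0,t]$ and use Fatou's lemma to get
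$$E\Big[\psi(\theta(0),\xi(0))\,I_{\Omega_K}\,\frac1t\int_0^tz(t')\,dt'\Big]\le E\,(\psi v)(\theta(0),\xi(0)).$$
Let $t\downarrow0$. Since $K$ and $\psi$ are arbitrary, the second assertion follows. $\square$

*Proof of Theorem 3.1. Part 1. Reduction to a one-step event.* Fix $c\in(0,1)$ and set $v=\min\{u/c,1\}$. By (3.1), $u$ and $v$ define the same $z(\cdot)$. So (i) will follow from Lemma 3.2, on letting $c\uparrow1$, once (3.8) is verified for $v$. Define
$$d_n=I_{\{n+1<\sigma\}}\,[v(\theta_{n+1},\xi_{n+1})-v(\theta_n,\xi_{n+1})]^+.$$
Then $X_{n+1}\le I_{\{n<\sigma\}}v(\theta_n,\xi_{n+1})+d_n$. Jensen's inequality and (3.2) give $\Delta^\epsilon\le o(1)+\sum Ed_n$, where the sums are over the range in (3.8).

Let $L$ be a Lipschitz constant for $v$ on a compact neighborhood of $K$ in $D$. For $\eta,B>0$, set $A_n=\{d_n>\eta\epsilon,\ |Y_n|\le B\}$. Since $d_n\le L\epsilon|Y_n|$,
$$Ed_n\le\eta\epsilon+L\epsilon\,E|Y_n|I_{\{|Y_n|>B\}}+LB\epsilon\,P(A_n).$$
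By uniform integrability, it is enough to show that $\epsilon\sum P(A_n)\to0$ for fixed $\eta$ and $B$.

*Part 2. Using (3.3a).* For small $\epsilon$, let $f_\epsilon$ be the indicator of the set
$$\Big\{(\theta,\xi):\ \theta\in K,\ \max_{|\theta'-\theta|\le B\epsilon}|\nabla_\theta u(\theta',\xi)|\ge c\eta/B\Big\}.$$
The mean value theorem gives $I_{A_n}\le f_\epsilon(\theta_{n+1},\xi_{n+1})$. The upper limit $f^*(\theta,\xi)$ vanishes unless $\theta\in K$ and $\nabla_\theta u(\theta,\xi)\ne0$. The gradient is zero wherever $u\in\{0,1\}$, since these are extreme values of $u(\cdot,\xi)$ on an open set. Thus (3.1) and (2.8) give the result.

*Part 3. Using (3.3b).* Choose $y_1,\dots,y_N$ so that each $y$ with $|y|\le B$ is within $\eta/L$ of one of them. On $A_n$ we have $u(\theta_n,\xi_{n+1})<c$ and $v(\theta_{n+1},\xi_{n+1})>\eta\epsilon$. For small $\epsilon$, the second inequality implies that $u(\theta_n+\epsilon y_j,\xi_{n+1})>0$ for some $j$. Hence $P(A_n)\le\sum_jEf^j_\epsilon(\theta_n,\xi_n)$, where
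$$f^j_\epsilon(\theta,\xi)=I_K(\theta)\,P\big(\xi,\{u(\theta,\cdot)<c,\ u(\theta+\epsilon y_j,\cdot)>0\}\,\big|\,\theta\big).$$

Fix $\theta\in K$, $\nu\in V(\theta)$, and $\xi$ in the support of $\nu$. If $\nu(A)=0$, then the continuous function $P(\cdot,A|\theta)$ vanishes $\nu$-a.e., and so it vanishes at $\xi$. Thus $P(\xi,\cdot|\theta)\ll\nu$. For $\theta'$ near $\theta$, the Lipschitz condition gives $\{u(\theta',\cdot)<c\}\subset\{u(\theta,\cdot)<1\}$. Therefore
$$f_\epsilon^j(\theta',\xi')\le\|P(\xi',\cdot|\theta')-P(\xi,\cdot|\theta)\|+P\big(\xi,\{u(\theta,\cdot)<1,\ u(\theta'+\epsilon y_j,\cdot)>0\}\,\big|\,\theta\big).$$
By (3.1) and (3.3b), the $\nu$-measure of the last set tends to zero as $(\epsilon,\theta')\to(0,\theta)$. By absolute continuity, the upper limit of $f_\epsilon^j$ vanishes at $(\theta,\xi)$. Now (2.8) completes the proof of (i).

*Part 4. Selection of one class.* By (i), on an interval where $\theta(\cdot)\in D$, the functions $\nu_t(Z_i(\theta(t)))$ have nondecreasing $\{0,1\}$-valued versions. By (3.4), they sum to one, so each is almost everywhere constant. Then (3.6) follows from (2.6) and (3.5). By (i), the left side of (3.7) is at least the right side. Both sides sum to one over $i$, so they are equal. $\square$

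### 3.2. A three-state example

Let $r=1$, $S=\{1,2,3\}$, and $[x]=\min\{x^+,1/2\}$. The transitions are as follows.

- State 1 moves to 2 with probability $[\theta]$ and otherwise stays.
- State 2 moves to 3 with probability $[-\theta]$ and otherwise moves to 1.
- State 3 moves to 1 with probability $[\theta-1]$ and otherwise stays.

Let $Y_n$ be $2I_{\{\xi_n=3\}}-\theta_n$ plus an independent symmetric random sign. Take $\epsilon\le1$, $q_\epsilon=0$, $\theta_0=0$, and $\xi_0=3$. The inclusion (1.1) allows the path to come to rest at any point of $[0,1]$.

The function $u(\theta,\cdot)=(0,[-\theta],1)$ is a barrier on $R$, and $1-u$ is a barrier on $(-\infty,1)$, both under (3.3b). The second shows that $\nu_t\{3\}=1$ until $\theta(\cdot)$ reaches 1. The first shows that $\nu_t\{3\}$ is nonincreasing with values in $\{0,1\}$. It cannot remain 1 any longer, since the path would then enter $\{\theta>1\}$, where no invariant measure charges state 3. So the limit is unique: $\theta(t)=2(1-e^{-t})$ for $t\le\log2$, and $\theta(t)=2e^{-t}$ afterward.

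## 4. Hölder continuous transition functions

We now put the conditions directly on the chain. Call $P_\theta$ a *Doeblin kernel* if the averages $\bar P_\theta^M=M^{-1}\sum_{j=1}^MP_\theta^j$ converge in operator norm to

$$\Pi_\theta(\xi,\cdot)=\sum_{i=1}^{k(\theta)}h_i(\theta,\xi)\,\mu_i(\cdot|\theta),\qquad k(\theta)<\infty.$$

Here the $\mu_i$ are the mutually singular ergodic measures. The absorption probabilities $h_i\ge0$ satisfy $\sum_ih_i=1$, $P_\theta h_i=h_i$, and $h_i=1$ $\mu_i$-a.e. Doeblin's classical condition implies these properties [6, Chap. V, §5], [17]. Periodic classes are allowed.

Let $D$ be open and $0<\alpha\le1$. Assume that

$$P_n^\epsilon=P,\text{ and }P_\theta\text{ is a Doeblin kernel for each }\theta\in D,\tag{4.1}$$

$$k(\theta)\text{ is locally constant on }D,\tag{4.2}$$

$$\|P_\theta-P_{\theta'}\|\le L_K|\theta-\theta'|^\alpha\text{ on each compact }K\subset D.\tag{4.3}$$

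For $1<p\le\infty$, we will also use the condition

$$\{Y_n^\epsilon;\ n,\epsilon\}\text{ is bounded in }L^p.\tag{4.4}$$

For $p=\infty$, (1.2) and (1.3) are read as limits. The first term in (1.2) is infinite if $r=\alpha=1$. The proof will show that on each closed ball in $D$ the classes can be numbered so that $h_i$ and $\mu_i$ are continuous in $\theta$. We always use such a numbering.

**THEOREM 4.1.** *Assume (2.2)–(2.5) and (4.1)–(4.3). Suppose either that $\alpha=1$, or that (4.4) holds and $\alpha>\alpha^*$. Then for any limit, w.p.1, $\nu_t$ has a version which, on $\{t:\theta(t)\in D\}$, is an ergodic measure of $P_{\theta(t)}$ and is continuous in $t$ in total variation. Thus, while the path remains in a ball in $D$, it solves*
$$\dot\theta=\int G(\theta,\xi)\,\mu_\iota(d\xi|\theta)$$
*for one index $\iota$. On $\{\theta(0)\in D\}$, the index at time zero satisfies*
$$P\{\iota=i\,|\,\theta(0),\xi(0)\}=h_i(\theta(0),\xi(0)).$$

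**THEOREM 4.2.** *Assume (2.2)–(2.4) and (4.1)–(4.4). Let $K\subset D$ be a closed ball, $\sigma=\min\{n:\theta_n\notin K\}$, and $\kappa'<\kappa$. There is $C<\infty$ such that, for all $i$, all $N$, and all small $\epsilon$,*
$$P\{h_i(\theta_n,\xi_n)\le1/2\text{ for some }n\le N,\ n<\sigma\}\le2E\,(1-h_i(\theta_0,\xi_0))I_K(\theta_0)+C\big(\epsilon^{\alpha/2}+N\epsilon^{\kappa'}\big).$$

*Remark.* Under (4.1) and (4.3) alone, Part 1 below shows that the positive integer $k(\theta)$ is upper semicontinuous. Hence (4.2) always holds on a dense open subset of $D$.

*Proof of Theorems 4.1 and 4.2.* Fix a closed ball $K\subset D$. The constant $C$ may change from line to line.

*Part 1. Continuity of the classes.* On the range of $\Pi_\theta$, $P_\theta$ is the identity. On the null space of $\Pi_\theta$, $I-\bar P_\theta^M$ is invertible for large $M$. It is the product of $I-P_\theta$ and a polynomial in $P_\theta$, so $I-P_\theta$ is also invertible there. Thus 1 is an isolated point of the spectrum of $P_\theta$, with Riesz projection $\Pi_\theta$.

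Fix $\bar\theta\in D$ and a small circle about 1 which separates 1 from the rest of the spectrum of $P_{\bar\theta}$. For $\theta$ near $\bar\theta$, let $Q_\theta$ be the Riesz projection of $P_\theta$ for that circle. The resolvent identity gives $\|Q_\theta-Q_{\theta'}\|\le C\|P_\theta-P_{\theta'}\|$. Projections at distance less than one have equal rank [10], so $Q_\theta$ has rank $k(\bar\theta)$. Now $Q_\theta-\Pi_\theta$ is a projection of rank $k(\bar\theta)-k(\theta)$, which is zero by (4.2). Hence $\Pi_\theta$ is locally $\alpha$-Hölder.

Write $k=k(\bar\theta)$ and $\eta=\|\Pi_\theta-\Pi_{\theta'}\|$, with $\theta,\theta'$ so close to $\bar\theta$ that $\eta<1/k$. Use primes for the objects at $\theta'$. The matrix $a_{ij}=\mu_i(h_j')$ is stochastic, and
$$\Big\|\mu_i-\sum_ja_{ij}\mu_j'\Big\|=\|\mu_i(\Pi_\theta-\Pi_{\theta'})\|\le\eta.$$
For $i\ne l$, mutual singularity gives $\sum_j|a_{ij}-a_{lj}|\ge2-2\eta$. Equivalently, $\sum_j\min\{a_{ij},a_{lj}\}\le\eta$.

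Choose $\pi(i)$ with $a_{i\pi(i)}\ge1/k$. Then $a_{l\pi(i)}\le\eta$ for $l\neq i$. So $\pi$ is a permutation, $a_{i\pi(i)}\ge1-(k-1)\eta$, and $\|\mu_i-\mu'_{\pi(i)}\|\le2k\eta$. Applying $\Pi_\theta-\Pi_{\theta'}$ to $h_i$ now gives $\sup_\xi|h_i-h'_{\pi(i)}|\le(2k+1)\eta$.

Number the classes near $\bar\theta$ by matching them with those at $\bar\theta$. Distinct ergodic measures are at distance 2, so $\pi$ is then the identity near $\bar\theta$, and continuous numberings are locally unique up to a permutation. Since $K$ is simply connected, the local numberings can be joined. By compactness, there is $H\in(0,\infty)$ such that, on $K$,

$$\|\mu_i(\cdot|\theta)-\mu_i(\cdot|\theta')\|\le H|\theta-\theta'|^\alpha,\qquad\sup_\xi|h_i(\theta,\xi)-h_i(\theta',\xi)|\le H|\theta-\theta'|^\alpha.\tag{4.5}$$

The $\mu_j$ are linearly independent, so there is a bounded continuous $f$ with $\mu_j(f)=\delta_{ij}$. Then $h_i=\Pi_\theta f$ is a uniform limit of continuous functions of $\xi$. With (4.5), this shows that $h_i$ is jointly continuous.

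*Part 2. Sets of small stationary measure.* We claim that there are $C$ and $\gamma<1$ such that, for $\theta\in K$, all $\xi$ and $m$, and all Borel sets $A$,

$$P_\theta^m(\xi,A)\le C\max_i\mu_i(A|\theta)+C\gamma^m.\tag{4.6}$$

By Part 1, each point of $K$ has a neighborhood on which $\|\bar P_\theta^M-\Pi_\theta\|\le1/2$ for one value of $M$. Let $b_m=\sup_\xi P_\theta^m(\xi,A)$, which is nonincreasing in $m$. The function $\phi=\max_{0\le l<M}P_\theta^{m+l}I_A$ satisfies $\phi\le b_m$ and $\mu_i(\phi)\le M\mu_i(A)$. Also, $P_\theta^{m+M}I_A\le P_\theta^j\phi$ for $1\le j\le M$. Averaging over $j$ yields
$$b_{m+M}\le M\max_i\mu_i(A|\theta)+b_m/2.$$
Iteration and compactness give (4.6).

*Part 3. States that a nearby parameter can remove from their class.* For $\theta\in K$ and $0<\delta\le\rho$, let $K(\theta,\rho)=\{\theta'\in K:|\theta'-\theta|\le\rho\}$ and

$$\Gamma(\theta,\rho,\delta)=\Big\{\xi:\ \min_{\theta'\in K(\theta,\rho)}h_i(\theta',\xi)<1-H\delta^\alpha\ \text{ for every }i\Big\}.\tag{4.7}$$

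The minimum is lower semicontinuous in $(\theta,\xi)$, so this set is jointly measurable. If $\xi\notin\Gamma$, then one of the $h_i(\cdot,\xi)$ is at least $1-H\delta^\alpha$ throughout $K(\theta,\rho)$, and the others are at most $H\delta^\alpha$. So each of them varies by at most $H\delta^\alpha$ there. We claim that

$$\mu_i\big(\Gamma(\theta,\rho,\delta)\,\big|\,\theta\big)\le C(\rho/\delta)^r\delta^\alpha\quad\text{for every }i.\tag{4.8}$$

Let $T$ be a maximal subset of $K(\theta,\rho)$ which contains $\theta$ and whose points are at least $\delta$ apart. It has at most $(3\rho/\delta)^r$ points. The open $\delta$-balls about these points cover the connected set $K(\theta,\rho)$. Thus the graph joining points of $T$ at distance less than $2\delta$ is connected. Choose a spanning tree.

Fix $i$. For $\theta'\in T$, let $f_{\theta'}$ be the density of $\mu_i(\cdot|\theta')$ with respect to the sum of these measures over $T$. It vanishes almost everywhere on $\{h_i(\theta',\cdot)<1\}$. By (4.5), each $\xi\in\Gamma$ lies in one of these sets. Following the tree from $\theta$ to the corresponding point gives, almost everywhere on $\Gamma$,
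$$f_\theta\le\sum_{\text{edges }\{\theta',\theta''\}}|f_{\theta'}-f_{\theta''}|.$$
By (4.5), each summand has integral at most $H(2\delta)^\alpha$. This proves (4.8).

*Part 4. Comparison with the fixed-parameter chain.* Let $\sigma=\min\{n\ge n(s):\theta_n\notin K\}$, and now define
$$d_n=I_{\{n+1<\sigma\}}\max_i|h_i(\theta_{n+1},\xi_{n+1})-h_i(\theta_n,\xi_{n+1})|\le H(\epsilon|Y_n|)^\alpha.$$
Take $m\ge1$ with $l=n+1-m\ge n(s)$, and set $R_n=\epsilon\sum_{j=l}^n|Y_j|$. We will show that, for $0<\delta\le\rho$,

$$P\{d_n>H\delta^\alpha,\ R_n\le\rho\}\le C\big[m(\rho/\delta)^r\delta^\alpha+\gamma^m\big].\tag{4.9}$$

Let $I_j$ be the indicator of the event that $\theta_l,\dots,\theta_j\in K(\theta_l,\rho)$. When $I_l=1$, put
$$\phi_j(\xi)=P_{\theta_l}^{\,n+1-j}\big(\xi,\Gamma(\theta_l,\rho,\delta)\big).$$
By Part 3, the probability in (4.9) is at most $E\,I_{n+1}\phi_{n+1}(\xi_{n+1})$. For $l\le j\le n$, (2.3) and (4.3) give
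$$E\,I_{j+1}\phi_{j+1}(\xi_{j+1})\le E\,I_j\,(P_{\theta_j}\phi_{j+1})(\xi_j)\le E\,I_j\phi_j(\xi_j)+L_K\rho^\alpha.$$
Sum over $j$ and bound $\phi_l$ by (4.6) and (4.8). Since $\rho^\alpha\le(\rho/\delta)^r\delta^\alpha$, we get (4.9).

*Part 5. The Lipschitz case.* Let $\alpha=1$. In (4.9), take $\rho=B\epsilon$ and $\delta=\eta\epsilon$, with $\eta\le B$. For $n\ge n(s)+m$,
$$P\{d_n>H\eta\epsilon\}\le Cm/B+Cm(B/\eta)^r\eta\epsilon+C\gamma^m.$$
The variables $d_n/\epsilon\le H|Y_n|$ are uniformly integrable, and the first $m$ terms $Ed_n$ add up to $O(m\epsilon)$. Let $\epsilon\to0$, $B\to\infty$, $m\to\infty$, and $\eta\to0$, in that order. This gives

$$\sum_{n=n(s)}^{n(t)-1}Ed_n\to0.\tag{4.10}$$

*Part 6. The Hölder case.* Assume (4.4). We can suppose that $p<\infty$, since the inequalities $\alpha>\alpha^*$ and $\kappa'<\kappa$ are strict. Choose $m$ of order $\log(1/\epsilon)$ with $\gamma^m\le\epsilon^2$, and let $n\ge n(s)+m$. We have $d_n\le1$ and $P\{R_n>x\}\le C(m\epsilon/x)^p$.

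Let $\rho$ run over the numbers $2^j\epsilon\le2$, $j\ge0$. Define $A_\rho=\{\rho/2<R_n\le\rho\}$, except that $A_\epsilon=\{R_n\le\epsilon\}$. On $A_\rho$ we have $d_n\le H\rho^\alpha$, and hence
$$d_n\le H\epsilon^2+\sum_\delta H(2\delta)^\alpha I_{\{d_n>H\delta^\alpha\}},$$
where $\delta$ runs over the numbers $2^{-j}\rho\ge\epsilon^{2/\alpha}/2$, $j\ge1$. There are $O(m^2)$ pairs $(\rho,\delta)$. Bound $P(A_\rho\cap\{d_n>H\delta^\alpha\})$ both by $P(A_\rho)$ and by (4.9), to get

$$Ed_n\le C(m\epsilon)^p+Cm^2\epsilon^2+Cm^p\sum_{\rho,\delta}\delta^\alpha\min\big\{(\epsilon/\rho)^p,\ \rho^r\delta^{\alpha-r}\big\}.\tag{4.11}$$

Set
$$\chi=\min\Big\{\frac{p-\alpha}{p+\alpha},\ \frac\alpha{r-\alpha}\Big\}\in(0,1).$$
Then $\kappa=\alpha(1+\chi)\le p(1-\chi)$ and $\alpha-\chi(r-\alpha)\ge0$. Use $\min\{x,y\}\le x^{1-\chi}y^\chi$, then $\delta\le\rho$, and finally $\epsilon\le\rho$. Each summand in (4.11) is at most
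$$(\epsilon/\rho)^{p(1-\chi)}\rho^{r\chi}\delta^{\alpha-\chi(r-\alpha)}\le(\epsilon/\rho)^{p(1-\chi)}\rho^\kappa\le\epsilon^\kappa.$$
Since $\kappa\le\min\{p,2\}$, it follows that $Ed_n\le Cm^{p+2}\epsilon^\kappa$. The first $m$ terms add up to $O(m\epsilon^\alpha)$. Thus, for each $\kappa'<\kappa$,

$$\sum_{n=n(s)}^{n(s)+N-1}Ed_n\le C\big(\epsilon^{\alpha/2}+N\epsilon^{\kappa'}\big).\tag{4.12}$$

If $\alpha>\alpha^*$, then $\kappa>1$, and (4.10) holds again.

*Part 7. Completion of the proofs.* Let $X_n=(1-h_i(\theta_n,\xi_n))I_{\{n<\sigma\}}$. Since $P_\theta h_i=h_i$, we have $E_nX_{n+1}\le X_n+E_nd_n$. Take $n(s)=0$ and stop when $X_n$ first reaches $[1/2,1]$. Then (4.12) yields Theorem 4.2.

The same one-step inequality holds if $X_n$ is defined with the exit time from a smaller compact set. By (4.10), Lemma 3.2 applies to each $1-h_i$ on the interior of $K$. Invariance gives
$$\nu_t=\nu_t\Pi_{\theta(t)}=\sum_i\nu_t\big(h_i(\theta(t),\cdot)\big)\,\mu_i(\cdot|\theta(t)).$$
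As in Part 4 of the proof of Theorem 3.1, one fixed coefficient equals one on each interval spent in the interior of $K$, and its index at time zero has the stated law. Cover $D$ by the interiors of countably many such balls. By (4.5), the resulting versions of $\nu_t$ are continuous, so they agree on overlaps. With (2.6), this proves Theorem 4.1. $\square$

## 5. Examples: The smoothness conditions are sharp

Let $e_1$ be the first unit vector of $R^r$, and let $\mathcal E$ be exponentially distributed with mean one. The examples will have the limit

$$\theta(t)=\big(1-\exp[-(t-\mathcal E)^+]\big)e_1.\tag{5.1}$$

Call a system a *two-class example* if it has the following properties.

- It satisfies (2.2)–(2.5) along a sequence $\epsilon_j\to0$, with $q_\epsilon=0$.
- It satisfies (4.1) on $R^r$, with $P_\theta^2=P_\theta$ and $k(\theta)\equiv2$.
- Its two mean fields are $0$ and $e_1-\theta$.
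- It starts at $\theta_0=0$ in the first class.

The path (5.1) solves neither ODE on the whole half line, so it violates the conclusion of Theorem 4.1.

**THEOREM 5.1.** *Let $r\ge1$. In each of the following cases, there is a two-class example whose limit is (5.1).*

(i) *The observations are bounded, and (4.3) holds with $\alpha=r/(r+1)$.*

(ii) *Condition (4.4) holds for a given $p\in(1,\infty)$, and (4.3) holds with $\alpha=p/(2p-1)$.*

(iii) *$\|P_\theta-P_{\theta'}\|\le C\omega(|\theta-\theta'|)$, where $\omega$ is any given continuous, nondecreasing, concave function with $\omega(0)=0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\to0$.*

*Moreover, for every $\alpha\in(0,1]$ and $p\in(1,\infty]$, there is a two-class example satisfying (4.3) and (4.4) in which the time $\tau$ of entry into the second class satisfies $\epsilon^\kappa\tau\Rightarrow\mathcal E$, while $\max_{n\le\tau}|\theta_n|\to0$.*

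*Remark.* Condition (4.3) for one exponent implies it for all smaller exponents. So the conclusion of Theorem 4.1 can fail for every $\alpha\le\alpha^*$. By (iii), it can fail for every non-Lipschitz concave modulus if only uniform integrability is assumed. The last assertion shows that $\kappa$ cannot be increased in Theorem 4.2. In (ii) and (iii) the observation function depends on $\epsilon$, as is allowed in [13].

*Proof. Part 1. A common construction.* Let $W$ be a complete separable metric space with a measure $\lambda$ of mass at most one. Let $S=W\cup\{a,b\}$, where $a$ and $b$ are isolated points. Take $\beta,w:R^r\times W\to[0,1]$ with $\beta w=0$, and set $\beta(\theta,a)=0$, $\beta(\theta,b)=1$. Define
$$\mu_\theta=w(\theta,\cdot)\lambda+\big(1-\lambda(w(\theta,\cdot))\big)\delta_a,\qquad P(\xi,\cdot|\theta)=(1-\beta(\theta,\xi))\mu_\theta+\beta(\theta,\xi)\delta_b.$$
Since $\beta(\theta,\cdot)=0$ $\mu_\theta$-a.e., we have $P_\theta^2=P_\theta$, and the ergodic measures are $\mu_\theta$ and $\delta_b$. Also,

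$$\|P_\theta-P_{\theta'}\|\le2\sup_\xi|\beta(\theta,\xi)-\beta(\theta',\xi)|+2\lambda\big(|w(\theta,\cdot)-w(\theta',\cdot)|\big).\tag{5.2}$$

Let $y=y^\epsilon:S\to R^r$ vanish at $a$ and $b$, with $\epsilon\sup|y^\epsilon|\to0$. Start at $\theta_0=0$, $\xi_0=a$, and use
$$Y_n=y(\xi_{n+1})-y(\xi_n)+(e_1-\theta_n)I_{\{\xi_n=b\}}.$$
Let $\tau$ be the hitting time of $b$. Then $\theta_n=\epsilon y(\xi_n)$ for $n\le\tau$, and $\theta_n=(1-(1-\epsilon)^{n-\tau})e_1$ for $n\ge\tau$. The iterates are bounded, and the law of $\xi_n$ on $W$ is dominated by $\lambda$. This gives the tightness in (2.2). If $\epsilon\tau\Rightarrow\mathcal E$, then the limit is (5.1). Finally,

$$E_nY_n=(1-\beta(\theta_n,\xi_n))\,\mu_{\theta_n}(y)-y(\xi_n)+(e_1-\theta_n)I_{\{\xi_n=b\}}.\tag{5.3}$$

Below we use the cutoff $\phi(x)=\min\{1,(x-1)^+\}$.

*Part 2. The effect of the dimension.* Let $\alpha<r$. Take $W=[1,2]^r$ with Lebesgue measure, and $y(x)=x$ on $W$. Set $\epsilon_j=8^{-j}$ and $\delta_j=\epsilon_j^{r/(r-\alpha)}$, so that $(\delta_j/\epsilon_j)^r=\delta_j^\alpha$. Use only those $j$ for which $4\delta_j\le\epsilon_j$. Define
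$$\beta(\theta,x)=\sup_j\big[(\delta_j-|\theta-\epsilon_jx|)^+\big]^\alpha,\qquad w(\theta,x)=\inf_j\phi\big(|\theta-\epsilon_jx|/\delta_j\big).$$
Then $\beta w=0$, and $\beta$ is $\alpha$-Hölder in $(\theta,x)$.

If $|\theta-\epsilon_jx|<2\delta_j$ for some $x\in W$, then the first coordinate of $\theta$ lies in $(\epsilon_j/2,5\epsilon_j/2)$. For given $\theta$, this occurs for at most one $j$, and the set of such $x$ has measure at most $C\delta_j^\alpha$. Therefore
$$\lambda\big(|w(\theta,\cdot)-w(\theta',\cdot)|\big)\le C\sup_j\delta_j^\alpha\min\{1,|\theta-\theta'|/\delta_j\}\le C|\theta-\theta'|^\alpha.$$
So (4.3) holds by (5.2), and $P$ is jointly continuous in total variation. The observations are bounded. The right side of (5.3) defines a continuous $G$ with the required mean fields.

Let $\epsilon=\epsilon_j$. When $\xi_n=a$, we have $\theta_n=0$, and the next state is in $W$. When $\xi_n=x\in W$, we have $\theta_n=\epsilon_jx$. The next state is then $b$ with probability exactly $\delta_j^\alpha$, and $a$ with probability at most $C\delta_j^\alpha$. So the number of steps spent in $W$ is geometric with mean $\delta_j^{-\alpha}$, and the number spent at $a$ has bounded mean. Hence

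$$\epsilon_j^{\alpha r/(r-\alpha)}\,\tau\Rightarrow\mathcal E.\tag{5.4}$$

For $\alpha=r/(r+1)$, the exponent is one, which proves (i).

*Part 3. The effect of large observations.* Let $\omega$ be either as in (iii) or equal to $\delta^\alpha$. Choose $\delta_j>0$ with $\delta_{j+1}\le\delta_j/4$ and $\sum_j\omega(\delta_j)\le1$. Let $W=\{1,2,\dots\}$ be discrete, with $\lambda\{j\}=\omega(\delta_j)$. With $c_j=4\delta_je_1$, define
$$\beta(\theta,j)=\omega\big((\delta_j-|\theta-c_j|)^+\big),\qquad w(\theta,j)=\phi(|\theta-c_j|/\delta_j).$$
The balls of radius $2\delta_j$ about the $c_j$ are disjoint. By concavity, $\omega$ is subadditive and $\omega(\delta)\min\{1,x/\delta\}\le\omega(x)$. Thus (5.2) gives $\|P_\theta-P_{\theta'}\|\le6\omega(|\theta-\theta'|)$.

For the step size $\epsilon_j$, to be chosen below, let $y(\xi)=(c_j/\epsilon_j)I_{\{\xi=j\}}$. If $\xi_n\notin\{j,b\}$, then $\theta_n=0$. The next state cannot be $b$, and it is $j$ with probability $\omega(\delta_j)$. If $\xi_n=j$, then $\theta_n=c_j$. The next state cannot be $j$, and it is $b$ with probability $\omega(\delta_j)$.

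The number of visits to $j$ and the waiting times preceding them are therefore independent geometric variables with mean $1/\omega(\delta_j)$. The total waiting time is geometric with mean $1/\omega(\delta_j)^2$, and so

$$\omega(\delta_j)^2\,\tau\Rightarrow\mathcal E.\tag{5.5}$$

We have $E|y(\xi_n)|\le\lambda(|y|)=4\delta_j\omega(\delta_j)/\epsilon_j$. If this tends to zero, then the observations are uniformly integrable. By (5.3), (2.5) then holds with $G(\theta,\xi)=(e_1-\theta)I_{\{\xi=b\}}$.

For (iii), take $\epsilon_j=\omega(\delta_j)^2$. Then $\lambda(|y|)=4\delta_j/\omega(\delta_j)\to0$, and (5.5) gives the result.

Now let $\omega(\delta)=\delta^\alpha$ and $\epsilon_j=\delta_j^{1+\alpha/p}$, where $1<p\le\infty$. The $L^p$ norm of $y(\xi_n)$ is at most 4, and $\lambda(|y|)=4\delta_j^{\alpha(1-1/p)}\to0$. Relation (5.5) becomes

$$\epsilon_j^{2\alpha p/(\alpha+p)}\,\tau\Rightarrow\mathcal E.\tag{5.6}$$

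For $\alpha=p/(2p-1)$, the exponent is one, which proves (ii). For the last assertion, use whichever of (5.4) and (5.6) has the exponent $\kappa$. $\square$

*Remark on weak continuity.* In Theorem 3.1, the Lipschitz property of $u$ is not enough without (3.3a) or (3.3b). Let $S=R^r\cup\{b\}$, with $u(\theta,x)=\min\{1,|x-\theta|\}$ and $u(\theta,b)=1$. Define $P(\xi,\cdot|\theta)=(1-u(\theta,\xi))\delta_\theta+u(\theta,\xi)\delta_b$. Let $\theta_0=\xi_0=0$ and
$$Y_n=\pm e_1-\theta_n+e_1I_{\{\xi_n=b\}},$$
with independent symmetric signs. Conditions (2.2)–(2.5), (3.1), and (3.2) hold. For $1\le n<\tau$ we have $\xi_n=\theta_{n-1}$, and the iterates up to $\tau$ tend to zero in probability, uniformly on bounded intervals of interpolated time. The probability of moving to $b$ is thus $\epsilon|Y_{n-1}|=\epsilon(1+o(1))$ per step, and the limit is again (5.1).

## Appendix. Proof of Lemma 2.1

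The argument is that of [11, 13]. By uniform integrability, $\theta^\epsilon(\cdot)$ is tight as $\epsilon\to0$, with continuous limits. The occupation measures are tight because their means are tight on each bounded time interval. Under the Skorohod representation, $\theta^\epsilon(\cdot)$ converges locally uniformly and the occupation measures converge weakly to a measure with Lebesgue time marginal. This gives (2.7). The sums below are over $n(s)\le n<n(t)$.

Let $f$ be bounded and continuous on $S$. The sum $\epsilon\sum[f(\xi_{n+1})-E_nf(\xi_{n+1})]$ has mean zero and variance $O(\epsilon)$, and $\epsilon\sum[f(\xi_{n+1})-f(\xi_n)]=O(\epsilon)$. By (2.2)–(2.4),
$$\epsilon\sum[P_{\theta_n}f(\xi_n)-f(\xi_n)]\to0\quad\text{in mean}.$$
Apply (2.7) for rational $s,t$ and a countable family of $f$ which separates probability measures. This shows that $\nu_t\in V(\theta(t))$ for almost all $t$.

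Let $T_B$ be the projection onto the ball of radius $B$. Splitting $Y_n$ into $T_BY_n$ and a remainder which is uniformly small in mean shows that $\epsilon\sum(Y_n-E_nY_n)\to0$ in mean. By (2.5), $\epsilon\sum E|T_BE_nY_n-T_BG(\theta_n,\xi_n)|\to0$. Hence (2.7) and Fatou's lemma give
$$E\Big|\theta(t)-\theta(s)-\int_s^t\nu_{t'}\big(T_BG(\theta(t'),\cdot)\big)dt'\Big|\le(t-s)\sup_{n,\epsilon}E\,(|Y_n|-B)^+,$$
$$E\int_s^t\nu_{t'}\big(|T_BG(\theta(t'),\cdot)|\big)dt'\le(t-s)\sup_{n,\epsilon}E|Y_n|.$$
Let $B\to\infty$. Monotone convergence in the second inequality gives the integrability of $G$. Dominated convergence in the first then gives (2.6).

Finally, let $f^\delta$ be the upper semicontinuous envelope of $\sup_{\epsilon<\delta}f_\epsilon$. Along any convergent subsequence, (2.7) and the portmanteau theorem bound the upper limit of the sum in (2.8) by
$$E\int_s^t\nu_{t'}\big(f^\delta(\theta(t'),\cdot)\big)\,dt'.$$
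As $\delta\downarrow0$, $f^\delta\downarrow f^*$, and this bound tends to zero. $\square$
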